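# A SHORT PROOF FOR THE SWAPPING AND THE DISAPPEARING PHANTOMS

Claude

*Autonomous unpublished manuscript*

**Keywords**

Gradient estimation, Rare perturbation analysis, Single-server queue

**Abstract**

A single server draws the speed for each customer from a probability vector. Vázquez-Abad gave two phantom estimators for the sensitivity of the stationary mean waiting time to this vector. She showed that they are asymptotically unbiased under third moment conditions on busy periods.

This paper obtains both results from one dominated convergence argument. It assumes renewal arrivals, stability at the nominal parameter, service times with finite second moments, and an initial wait with finite mean. The idea is to let only a small fraction of the customers change speed. Their total influence on a waiting time is then bounded through the maximum of a single random walk with negative drift. Differentiability of the stationary mean comes out of the same argument.

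## 1 Formulation of the problem

Let $\Theta$ be the set of probability vectors on $\{1,\dots,V\}$. Let $W(\theta)$ be the stationary mean waiting time at a server that uses speed $k$ with probability $\theta_k$. Optimization over $\Theta$ calls for the *generalized gradient*

$$\mathcal G_k[W(\theta)]=\frac{\partial W}{\partial\theta_k}-\sum_{l=1}^V\theta_l\frac{\partial W}{\partial\theta_l}=\partial_{e_k-\theta}W(\theta).\tag{1}$$

Here $e_k$ is the $k$-th unit vector and $\partial_v$ is the derivative in direction $v$. The last expression needs only the values of $W$ on $\Theta$.

The main results of Vázquez-Abad [1], her Propositions 1 and 2, recover (1) from *phantom* systems, extending the method of [2]. In each phantom system a single customer either swaps speeds or disappears. The difficulty is to exchange the derivative with the limit over the horizon. In [1] this step is referred to a theorem on Markov chains [3], after a separate estimate on busy periods.

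We prove the exchange directly in Theorem 1. The two propositions then correspond to two choices of direction, and they hold under assumption (A) below, which is weaker than the hypotheses of [1]. Both hold for renewal arrivals. An auxiliary formula of [1] involving $\partial W/\partial\lambda$ is proved for Poisson arrivals and shown to fail for deterministic ones. Section 4 compares the argument with earlier work.

## 2 The model example

The following inputs are mutually independent:

- i.i.d. interarrival times $A_i$ with mean $1/\lambda\in(0,\infty)$;
- i.i.d. uniform variates $u_i$;
- i.i.d. decisions $\eta_i$ with law $\theta$;
- an initial wait $W_1\ge0$, whose law is held fixed and has finite mean (otherwise every finite horizon mean is infinite).

Speed $l$ has service distribution $G_l$. The queue is given by

$$S_i=G^{-1}_{\eta_i}(u_i),\qquad X_i=S_i-A_i,\qquad W_{i+1}=(W_i+X_i)^+ .$$

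At the nominal parameter $\theta\in\Theta$ we assume

$$\lambda E_\theta[S_1]<1,\quad\text{and each }G_l\text{ has a finite second moment.}\tag{A}$$

We add a *null speed* $0$, whose service time is $G_0^{-1}\equiv0$. Write $\Theta_0\supset\Theta$ for the probability vectors on $\{0,\dots,V\}$. Differentiability is meant relative to $\Theta_0$, boundary included, and $\partial_v$ is the differential applied to a vector $v$ whose entries sum to zero.

Put $T_m=X_1+\dots+X_m$ and $T_0=0$. Unrolling the recursion and reversing the order of $X_1,\dots,X_n$, as in Lindley [4], shows that $W_{n+1}$ has the law of

$$\Phi_n=\max(T_0,\dots,T_{n-1},\,W_1+T_n).\tag{2}$$

When the drift is negative, $\Phi_n$ tends a.s. to $\Phi_\infty=\sup_mT_m$, which has the stationary law. Thus $W(\theta)=E_\theta[\Phi_\infty]$.

We need one classical moment bound, due to Kiefer and Wolfowitz [5]. For completeness we include Kingman's argument [6].

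**Lemma 1** *If the $Y_i$ are i.i.d. with $E[Y_1]<0$ and $E[(Y_1^+)^2]<\infty$, then $\sup_{m\ge0}\sum_{i\le m}Y_i$ has finite mean.*

**Proof:** Replacing $Y_i$ by $\max(Y_i,-c)$ with $c$ large, we may assume $E[Y_1^2]<\infty$. Let $Z_n$ be the maximum over $m\le n$. Then $Z_{n+1}\ge Z_n\ge0$, and $Z_{n+1}$ has the law of $(Z_n+Y_{n+1})^+$. Hence

$$E[Z_n^2]\le E[Z_{n+1}^2]\le E[Z_n^2]+2E[Z_n]E[Y_1]+E[Y_1^2].$$

So $E[Z_n]\le E[Y_1^2]/(2|E[Y_1]|)$, and monotone convergence applies. ■

## 3 Parallel phantom systems

Write $\varphi_M(\eta)=W_1+\dots+W_M$ for the cumulative wait under the decisions $\eta$.

**Definition 1** *Fix a speed $k$ and a law $p\in\Theta_0$. Let $\eta(j)$ be $\eta$ with its $j$-th entry replaced by an independent draw from $p$, all other inputs being unchanged. The* phantom estimator *is*

$$H_M(k,p)=\sum_{j=1}^M\mathbf 1_{\{\eta_j=k\}}\,\frac{\varphi_M(\eta)-\varphi_M(\eta(j))}{M}.$$

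Let $f$ be a function of finitely many i.i.d. decisions with law $q$. Then $E_q[f]=\sum_\eta f(\eta)\prod_jq_{\eta_j}$ is a polynomial in $q$. The product rule, in this setting often called the Margulis–Russo formula, gives

$$\partial_{e_k-e_l}E_q[f]=\sum_jE_q\big[f(\eta^{j\to k})-f(\eta^{j\to l})\big],\tag{3}$$

where $\eta^{j\to l}$ is $\eta$ with its $j$-th entry set to $l$.

Take $f=E[\varphi_M\mid\eta]/M$, multiply (3) by $\theta_kp_l$, and sum over $l$. The event $\{\eta_j=k\}$ has probability $\theta_k$ and is independent of the $j$-th difference. With $w_n(\theta)=E_\theta[W_n]$, we therefore get

$$E[H_M(k,p)]=\frac{\theta_k}{M}\sum_{n=1}^M\partial_{e_k-p}\,w_n(\theta).\tag{4}$$

**Theorem 1** *In the model of Section 2, assume (A). Then $W$ is finite and continuously differentiable on a neighborhood of $\theta$ in $\Theta_0$. For every $k$ and every $p\in\Theta_0$,*

$$\lim_{M\to\infty}E[H_M(k,p)]=\theta_k\,\partial_{e_k-p}W(\theta).$$

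**Proof:** By (4), it suffices to show that $W$ is continuously differentiable near $\theta$ and that the derivatives of $w_n$ at $\theta$ converge to those of $W$.

Mark each index with probability $\varepsilon$, independently of everything else. Set $b_i=\max_lG_l^{-1}(u_i)$ if $i$ is marked, and $b_i=0$ otherwise. By (A) we can fix $\varepsilon\in(0,1)$ so that $E[X_1+2b_1]<0$. From the nominal increments $X_i$, define

$$L=\max\Big\{m\ge0:\ W_1+\sum_{i\le m}(X_i+b_i)\ge0\Big\},\qquad K=W_1+\sup_{m\ge0}\sum_{i\le m}(X_i+2b_i).$$

The strong law gives $L<\infty$ a.s., and Lemma 1 gives $E[K]<\infty$. By the definition of $L$,

$$\sum_{i\le L}b_i\ \le\ W_1+\sum_{i\le L}(X_i+2b_i)\ \le\ K.\tag{5}$$

Now let the marked indices redraw their decisions independently from a law $q\in\Theta_0$. The resulting decisions are i.i.d. with law $\theta^q=(1-\varepsilon)\theta+\varepsilon q$. Evaluate (2) with these decisions.

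Whatever the redraws, the new $i$-th increment is at most $X_i+b_i$. So $0\le\Phi_n\le K$, and every term of (2) with index above $L$ is negative. Consequently, for $1\le n\le\infty$:

- $\Phi_n$ depends only on the redraws at indices $i\le L$;
- changing the redraw at $i$ moves each partial sum, and hence $\Phi_n$, by at most $b_i$;
- $\Phi_n=\Phi_\infty$ when $n>L$.

Let $P_n(q)$ be the average of $\Phi_n$ over the redraws alone. It is a random polynomial in $q$ with values in $[0,K]$ on $\Theta_0$, and $P_n=P_\infty$ for $n>L$. By (3) and (5), for every direction $v=e_k-e_l$,

$$|\partial_vP_n(q)|\le\sum_{i\le L}b_i\le K\qquad(q\in\Theta_0,\ 1\le n\le\infty).$$

Since $K$ is integrable, we may differentiate $w_{n+1}(\theta^q)=E[P_n(q)]$ and $W(\theta^q)=E[P_\infty(q)]$ under the expectation. Dominated convergence shows that the derivatives are continuous in $q$ and that

$$\varepsilon\,(\partial_vw_{n+1})(\theta^q)=E[\partial_vP_n(q)]\ \longrightarrow\ E[\partial_vP_\infty(q)]=\varepsilon\,(\partial_vW)(\theta^q).$$

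The points $\theta^q$ fill a neighborhood of $\theta$ in $\Theta_0$, and $q=\theta$ gives $\theta$ itself. ■

**The hypotheses of [1] imply (A).** In [1] the nominal queue is stable. The number of customers in a busy period is assumed to have a finite third moment, either for a dominating queue (Proposition 1) or for the nominal queue (Proposition 2). In both cases the nominal number $\mathbf N$ satisfies $E[\mathbf N^2]<\infty$.

A busy period opened by customer 1 has $A_1+\dots+A_{\mathbf N}\ge S_1$. Given the service times, $\mathbf N$ is a stopping time for $(A_i)$, so Wald's identity yields $E[\mathbf N\mid S_1]\ge\lambda S_1$. By Jensen's inequality, $\lambda^2E[S_1^2]\le E[\mathbf N^2]$. Thus $G_l$ has a finite second moment whenever $\theta_l>0$.

Speeds with $\theta_l=0$ may be deleted. Neither estimator below uses them, and their own instances of (6) and (7) read $0=0$.

### 3.1 The Swapping Phantoms

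A swapping phantom leaves speed $k$ and takes speed $l\ne k$ with probability $\theta_l/(1-\theta_k)$.

**Proposition 1** *Assume (A) and $\theta_k<1$, and let $p=(\theta-\theta_ke_k)/(1-\theta_k)$. Then*

$$\frac{\theta_k}{1-\theta_k}\,\mathcal G_k[W(\theta)]=\lim_{M\to\infty}E[H_M(k,p)].\tag{6}$$

**Proof:** Here $e_k-p=(e_k-\theta)/(1-\theta_k)$. Apply Theorem 1 and (1). ■

### 3.2 The Disappearing Phantoms

Let $\theta_k>0$. Refuse each customer of speed $k$ independently with probability $\Delta/\theta_k$, so that the arrival rate falls to $(1-\Delta)\lambda$. Call $W^\Delta$ the stationary mean wait of the admitted customers. The sensitivity to this thinning, introduced in [1, (8)], is

$$\mathcal D_k[W(\theta)]=\lim_{\Delta\downarrow0}\frac{W(\theta)-W^\Delta}{\Delta}.$$

The estimator in [1] gives the phantom a zero service time and still counts its wait. It is therefore $H_M(k,e_0)$.

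**Proposition 2** *Assume (A) and $\theta_k>0$. Then $\mathcal D_k[W(\theta)]$ exists, and*

$$\theta_k\,\mathcal D_k[W(\theta)]=\lim_{M\to\infty}E[H_M(k,e_0)],\tag{7}$$

$$\mathcal G_k[W(\theta)]=\mathcal D_k[W(\theta)]-\sum_{l:\,\theta_l>0}\theta_l\,\mathcal D_l[W(\theta)].\tag{8}$$

**Proof:** Refusing a customer has the same effect on the others as giving it the null speed. A customer's wait is independent of its own decision, so conditioning on admission does not change the stationary mean. Hence $W^\Delta=W(\theta-\Delta(e_k-e_0))$.

Theorem 1 now gives $\mathcal D_k[W]=\partial_{e_k-e_0}W$ and (7). Equation (8) follows by linearity from $e_k-\theta=(e_k-e_0)-\sum_l\theta_l(e_l-e_0)$. ■

**Remark.** Suppose the arrivals are Poisson, as in the proof of Proposition 2 in [1]. The admitted customers then form a Poisson stream with rate $(1-\Delta)\lambda$ and speed law

$$\frac{\theta-\Delta e_k}{1-\Delta}=\theta-\Delta(e_k-\theta)+O(\Delta^2).$$

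The Pollaczek–Khinchine formula $W=\lambda E_\theta[S_1^2]/(2-2\lambda E_\theta[S_1])$ (see [7]) is smooth in $(\lambda,\theta)$. The chain rule gives

$$\mathcal D_k[W]=\lambda\frac{\partial W}{\partial\lambda}+\mathcal G_k[W].\tag{9}$$

This is the second line of [1, (8)]. The weights $\theta_j$ are missing from that display but appear in its derivation.

Formula (9) does not extend to all renewal arrivals when $\lambda$ is a time scale. Take $V=1$, so that $\mathcal G_1[W]=0$, with $A_i\equiv1/\lambda$ and exponential services of rate $\mu>\lambda$. By [7], $W=\sigma/(\mu(1-\sigma))$, where $\sigma\in(0,1)$ is the simple root of $\sigma=a(\mu(1-\sigma))$ and $a$ is the Laplace transform of $A_1$.

Thinning turns $a$ into $(1-\Delta)a/(1-\Delta a)$. Rescaling to the rate $(1-\Delta)\lambda$ turns it into $a^{1/(1-\Delta)}$. The derivatives at $\Delta=0$ are $-a(1-a)$ and $a\log a$, so implicit differentiation gives

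$$\frac{\mathcal D_1[W]}{\lambda\,\partial W/\partial\lambda}=\frac{1-\sigma}{\log(1/\sigma)}<1 .$$

Equations (6)–(8) do not rely on (9).

## 4 Comparing the Proofs

The proof in [1] has four parts, each replaced here by something more elementary.

| Task | In [1] | Here |
|---|---|---|
| Finite horizon formula | Binomial expansion and a remainder bound | Product rule (3) |
| Bound uniform in the horizon | Third moments of a busy period | Inequality (5) and Lemma 1 |
| Passage to the stationary derivative | The Markov chain theorem of [3] | Dominated convergence with the same bound |
| Identifying the two limits | Two telescoping computations and a correction for the missing customer | The directions $e_k-\theta$ and $e_k-e_0$ |

The closest earlier arguments also rest on domination. Baccelli and Brémaud [8] treat stationary phantom estimators through Campbell's formula. For smooth perturbations, Brémaud and Lasgouttes [9] bound the Lipschitz constant of the workload by a sum over a dominating busy period. They control that sum with Palm calculus and moment assumptions on the busy period.

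More general differentiability results are given by Leahu, Heidergott and Hordijk [10] for the G/G/1 queue, and by Rhee and Glynn [11] for Markov chains under minorization and Lyapunov conditions. The latter already point to a second service moment as the natural condition for the mean wait, and we do not claim that condition as new. In a stable queue it is necessary for $W(\theta)<\infty$ [5].

Coupling two laws so that they differ only at rare indices is standard in rare perturbation analysis [2, 12]. Dominating queues run backwards in time are familiar from exact simulation [13]. What we add is the use of a fixed small marking probability together with inequality (5). The marking leaves enough negative drift to count each perturbation twice, and the maximum $K$ then bounds the total influence of all the marked customers. No moment of $L$ or of a busy period has to be estimated.
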